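\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\hz}{\hat{\mathbf{z}}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\REs}{\mathrm{RE}_{\mathrm{s}}(T)}
\newcommand{\REd}{\mathrm{RE}_{\mathrm{d}}(T)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\allowdisplaybreaks
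\begin{document}

\title{When Every Update Drops the Pending Feedback: Minimax Regret of OCO with Periodic Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online convex optimization (OCO) with periodic updates, a decision is held for several time slots, and feedback still in transit at the next update is dropped. Updating therefore destroys information. We ask when the decision maker should update, and what the dropping costs. For $T$ slots and arbitrary delays of average at most $d$, we prove that the minimax regret against an adaptive environment is $\Theta(T(d/T)^\theta)$. Here $\theta=\frac14$ if the update times are deterministic and preset, $\theta=\frac13$ if they are deterministic but react to the feedback, $\theta=\frac25$ if they are random and preset, and $\theta=\frac12$ if they are both random and reactive. The last rate is the optimal rate without dropping. It is attained, with no knowledge of $T$ or the delays, by updating with probability inversely proportional to an importance-weighted backlog. For strongly convex losses and bounded delays, the same rule has logarithmic regret, whereas every deterministic policy has regret $\Omega(T^{1/3})$. Dropping does have a cost in the tail: the minimax regret at confidence $1-\delta$ is $\Theta(\min\{\sqrt{dT}\ln^{1/4}(1/\delta),\,d^{1/3}T^{2/3}\})$.
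\end{abstract}

\begin{IEEEkeywords}
Online convex optimization, periodic updates, delayed feedback, stale gradients, minimax regret.
\end{IEEEkeywords}

\section{Introduction}

Online convex optimization (OCO) models a decision maker that commits to each decision before learning the loss by which it is judged \cite{Zinkevich}. In communication and computing systems, this information arrives after a delay. If every gradient is eventually delivered and used, the cost of delay is known: over $T$ slots with total delay $D$, the minimax regret is $\Theta(\sqrt{T+D})$ \cite{WO}, \cite{QK}.

Many systems, however, accept only feedback about the decision currently in force. A synchronous training server with backup workers, for instance, discards gradients computed for an earlier model \cite{Backup}. Wang, Dong, Liang, and Boudreau \cite{PQGA} build this feature into their model of OCO with \textit{periodic updates}, motivated by precoding in multi-antenna systems. There, a decision is held for a period of variable length, the loss changes in every slot, and feedback that misses the next update is dropped. They take the periods as given and measure regret on the slots whose feedback was delivered.

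This leaves a basic question unasked. \textit{If each update destroys the feedback in transit, when should one update, and what regret is then possible over all slots?} Rare updates make the decision slow to adapt. Frequent updates hide many losses, and the hidden losses need not resemble the delivered ones, because delays may be correlated with losses. Moreover, the decision maker never learns how late a dropped feedback would have been.

We answer the question with matching upper and lower bounds. Write $D=dT$.

\begin{itemize}
\item We propose Randomized Periods with Gradient Reweighting (RPGR). Its main rule ends the period with probability $1/(1+B_t)$, where $B_t$ is an importance-weighted count of the pending feedbacks. Without knowing $T$ or $D$, it has $\mathcal{O}(\sqrt{T+D})$ expected regret. Discarding every stale gradient thus costs only a constant factor in expectation. We also treat update budgets and dynamic regret.

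\item We show that this requires update times that are both random and responsive to the feedback, and we find the minimax regret when either property is missing. For $d=1$, the four resulting rates are $T^{3/4}$, $T^{2/3}$, $T^{3/5}$, and $T^{1/2}$.

\item For strongly convex losses, RPGR matches the best known bound without dropping. With delays at most $d$, this is $\mathcal{O}(d\ln T)$, while the best deterministic policy has regret $\Theta(d^{2/3}T^{1/3})$.

\item We find the minimax regret at confidence $1-\delta$. It grows as the \textit{fourth} root of $\ln(1/\delta)$ until it meets the deterministic rate. Without dropping, its order does not depend on $\delta$.
\end{itemize}

\textit{Organization:} Section~\ref{Sec:Related} reviews related work, and Section~\ref{Sec:Problem} states the model. Section~\ref{Sec:Alg} presents RPGR and its upper bounds. Section~\ref{Sec:Lower} proves the lower bounds and discusses the resulting rates. Section~\ref{Sec:App} gives an application, and Section~\ref{Sec:Con} concludes.

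\textit{Notation:} We write $\Vert\cdot\Vert$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product, $\mathcal{P}_{\X}$ for the projection onto $\X$, and $1\{\cdot\}$ for an indicator.

\section{Related Work}
\label{Sec:Related}

Table~\ref{Tab:Related} compares our setting with the closest ones.

\begin{table}[t]
\renewcommand{\arraystretch}{1.2}
\caption{Related Models of Online Learning}
\label{Tab:Related}
\centering\small
\begin{tabular}{|c|c|c|c|c|}\hline
Reference&Varying delays&Updates drop feedback&Update times optimized&All slots counted\\\hline\hline
\cite{QK}, \cite{Joulani}, \cite{Qiu}, \cite{Reduction}&Yes&No&No&Yes\\\hline
\cite{Cap25}, \cite{Cap26}&Yes&No&No&Yes\\\hline
\cite{Switch}, \cite{Lazy}&No&No&Yes&Yes\\\hline
\cite{Blind}&No&One observation&Yes&Yes\\\hline
\cite{PQGA}&Yes&Yes&No&No\\\hline
This paper&Yes&Yes&Yes&Yes\\\hline
\end{tabular}
\end{table}

\subsection{OCO with Delayed Feedback}

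Constant delays were studied in \cite{WO}, and $\mathcal{O}(\sqrt{T+D})$ regret for arbitrary delays was obtained in \cite{QK}, \cite{Joulani}. For strongly convex losses, the best known bound is $\mathcal{O}(\ln T+\min\{\sigma_{\max}\ln T,\sqrt D\})$, where $\sigma_{\max}$ is the largest number of outstanding feedbacks \cite{Qiu}, \cite{Reduction}. These algorithms all apply gradients that were taken at earlier decisions.

In capacity-constrained learning \cite{Cap25}, \cite{Cap26}, only a limited number of pending feedbacks can be tracked. Random tracking with importance weights then recovers the usual first-order rates, up to logarithmic factors, with logarithmic capacity. In that model, feedbacks are dropped one by one and the decision changes freely. In ours, keeping even one feedback requires freezing the decision, and all pending feedbacks are lost together.

\subsection{Online Learning with Infrequent Updates}

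The Periodic Queueing and Gradient Aggregation (PQGA) algorithm of \cite{PQGA} handles given periods and long-term constraints. Remark~1 of that paper relates the loss on delivered slots to the full loss, with a worst-case error linear in the number of missing feedbacks. In switching-constrained OCO \cite{Switch}, \cite{Lazy}, updates are limited in number, but no feedback is lost.

The closest antecedent of our question is the blinded bandit of Dekel, Hazan, and Koren \cite{Blind}, in which a switch of arms forfeits that round's observation. They retain $\sqrt T$ regret by randomizing the switching times. This resembles our model with every delay equal to one, where a constant update probability suffices. With varying delays, the amount forfeited depends on the environment and on the past update times. To our knowledge, the resulting minimax rates, and their dependence on the confidence level, have not been studied.

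\subsection{Discarded Gradients and Random Truncation}

Discarding stale gradients is known to be compatible with optimal time complexity when all workers sample from the same distribution \cite{Rennala}. That assumption removes the bias that concerns us. To correct the bias, we use the compensation factors for random truncation that Tallec and Ollivier \cite{ARTBP} applied to backpropagation through time. They also use truncation probabilities that decay with the time since the last truncation, as we do in Theorem~\ref{Thm:Restricted}(c). Ignoring very late feedback follows \cite{Thune}. What is new here is the choice of the update probabilities, their analysis, and the lower bounds.

\section{Periodic Updates with Dropped Feedback}
\label{Sec:Problem}

\subsection{Problem Formulation}

As in \cite{PQGA}, a compact convex set $\X_0\subset\mathbb{R}^n$ represents the short-term constraints, and a known vector $\mathbf{g}$ of convex functions represents the long-term constraints. The set $\X=\{\bx\in\X_0:\mathbf{g}(\bx)\preceq\mathbf{0}\}$ is nonempty. The slots $1,\dots,T$ are divided into periods $\mathcal{T}_i=\{t_i,\dots,\bar t_i\}$ of lengths $T_i$, for $i=1,\dots,I$. The decision $\bx_i\in\X_0$ is held throughout $\mathcal{T}_i$, and $i(t)$ denotes the period containing slot $t$. Slot $t$ proceeds as follows.
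\begin{enumerate}
\item The environment selects a convex differentiable loss $f_t$ and an integer delay $d_t\ge0$, revealing neither. Let $\nabla_t=\nabla f_t(\bx_{i(t)})$.
\item The decision maker receives $(s,\nabla_s)$ for each slot $s$ \textit{of the current period} with $s+d_s=t$.
\item The decision maker selects $a_t\in\{0,1\}$. If $a_t=1$, the period ends, its undelivered feedback is dropped, and the next decision is selected. By convention, $a_T=1$.
\end{enumerate}

Unless stated otherwise, the environment is \textit{adaptive}. It knows the policy, may randomize, and selects $(f_t,d_t)$ knowing $\bx_1,\dots,\bx_{i(t)}$ and $a_1,\dots,a_{t-1}$. It is \textit{oblivious} if all $(f_t,d_t)$ are fixed in advance.

We classify policies by their \textit{schedule} $\{a_t\}$. A \textit{deterministic preset} schedule is fixed before slot~1. A \textit{random preset} schedule is drawn privately before slot~1. In a \textit{deterministic reactive} schedule, $a_t$ is a function of $t$ and the feedback received so far. A \textit{random reactive} schedule is unrestricted. In every class, the decisions $\bx_i$ may be randomized.

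\subsection{Performance Metrics}

The static regret counts every slot, whether or not its feedback was delivered:
\begin{align*}
\REs=\sum_{t=1}^Tf_t(\bx_{i(t)})-\min_{\bu\in\X}\sum_{t=1}^Tf_t(\bu).
\end{align*}
The dynamic regret against a fixed sequence $\bu_1,\dots,\bu_T\in\X$ is $\REd=\sum_t[f_t(\bx_{i(t)})-f_t(\bu_t)]$, and the path length of that sequence is $\sum_{t<T}\Vert\bu_{t+1}-\bu_t\Vert$. The \textit{regret at confidence} $1-\delta$ of a policy is the least $z$ such that $\Pr\{\REs>z\}\le\delta$ in every environment. Our algorithms keep $\bx_i\in\X$, so their constraint violation $\sum_iT_i\mathbf{g}(\bx_i)$ is never positive.

\section{Randomized Periods with Gradient Reweighting (RPGR)}
\label{Sec:Alg}

\subsection{Algorithm Description}

RPGR is given in Algorithm~\ref{Alg}. It ends the period in slot $t$ with a probability $h_t$. If the period continues, the weight of each pending feedback is divided by $1-h_t$, which compensates for the risk it has just survived. The probability $h_t$ depends on the \textit{age} $A_t$ of the period and the \textit{weighted backlog} $B_t$. All rules for $h_t$ below apply to $t<T$, and $h_T=1$.

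\begin{algorithm}[t]
\caption{RPGR with update probabilities $\{h_t\}$, step sizes $\{\eta_i\}$, and timeout $\tau\in[1,\infty]$}
\label{Alg}
\begin{algorithmic}[1]
\STATE Pick $\bx_1\in\X$. Set $i=1$, $\hz_1=\mathbf{0}$, and the pending set $\mathcal{B}=\emptyset$.
\FOR{$t=1,\dots,T$}
\STATE Play $\bx_i$. Insert $t$ into $\mathcal{B}$ with weight $w_t=1$.
\STATE For each arrival $(s,\nabla_s)$ with $s\in\mathcal{B}$, add $w_s\nabla_s$ to $\hz_i$ and remove $s$ from $\mathcal{B}$.
\STATE Remove from $\mathcal{B}$ each $s$ with $t-s\ge\lfloor\tau\rfloor$.
\STATE Set $A_t=t-t_i+1$ and $B_t=\sum_{s\in\mathcal{B}}w_s$. Draw $a_t\sim\mathrm{Bernoulli}(h_t)$.
\IF{$a_t=1$}
\STATE Set $\bx_{i+1}=\mathcal{P}_{\X}\{\bx_i-\eta_i\hz_i\}$, $\hz_{i+1}=\mathbf{0}$, $\mathcal{B}=\emptyset$, and $i\leftarrow i+1$.
\ELSE
\STATE Set $w_s\leftarrow w_s/(1-h_t)$ for all $s\in\mathcal{B}$.
\ENDIF
\ENDFOR
\end{algorithmic}
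\end{algorithm}

Our main choice is the \textit{backlog rule}
\begin{align}
h_t=\frac{1}{\lambda+B_t},\label{Eq:Rule}
\end{align}
where $\lambda\ge1$ limits the update frequency. Informally, a slot contributes about $h_tB_t^2$ to the variance of the aggregated gradients and about $1/h_t$ to $\sum_iT_i^2$, and (\ref{Eq:Rule}) balances the two. Unless stated otherwise, $\tau=\infty$ and
\begin{align}
\eta_i=\rho\Big(2\sum_{j\le i}\Vert\hz_j\Vert^2\Big)^{-1/2}\label{Eq:Step}
\end{align}
with $\rho$ equal to the diameter bound $R$ below. No step is taken while the sum is zero.

\subsection{Regret Bounds of RPGR}

The following assumptions hold throughout.

\begin{assumption}
The diameter of $\X_0$ is at most $R$, and $\Vert\nabla f_t(\bx)\Vert\le G$ for all $t$ and $\bx\in\X_0$.
\end{assumption}

\begin{assumption}
In every run, $\sum_td_t\le D=dT$, where $d\in\{1,\dots,T\}$.
\end{assumption}

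Let $\tilde d_t=\min\{d_t,\lfloor\tau\rfloor,T-t\}$ and $\tilde\nabla_t=1\{d_t\le\tau\}\nabla_t$. RPGR plays the same decisions as if $\tilde\nabla_t$ were sent with delay $\tilde d_t$, and we analyze it in this form. In particular, $B_T=0$.

Let $\E_t$ denote expectation given everything generated before $a_t$ is drawn, including $f_t$ and $d_t$. We call a quantity \textit{predictable} if it is determined at that moment. Define
\begin{align*}
o_t=\frac{h_t}{1-h_t},\qquad\xi_t=\frac{h_t-a_t}{1-h_t}\qquad\text{if }h_t<1,
\end{align*}
and $o_t=\xi_t=0$ if $h_t=1$. Then $\xi_t\in\{-1,o_t\}$, $\E_t\xi_t=0$, and $\E_t\xi_t^2=o_t$. At the end of slot $t$, each pending weight is multiplied by
\begin{align*}
\chi_t=1+\xi_t-1\{h_t=1\},
\end{align*}
where a dropped feedback has weight zero. In each of our rules $o_t$ is bounded, so all expectations below are finite.

With $\mathcal{B}$ and $w_s$ as in line~6, let $\bb_t=\sum_{s\in\mathcal{B}}w_s\tilde\nabla_s$, so that $\Vert\bb_t\Vert\le GB_t$. The gradient, the noise, and the uncompensated loss of period $i$ are
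\begin{align*}
\bz_i=\sum_{t\in\mathcal{T}_i}\tilde\nabla_t,\qquad\be_i=\sum_{t\in\mathcal{T}_i}\xi_t\bb_t,\qquad\bl_i=\sum_{t\in\mathcal{T}_i}1\{h_t=1\}\bb_t.
\end{align*}
We measure their sizes by
\begin{align*}
Q=\sum_iT_i^2,\qquad W=\frac{1}{G^2}\sum_i\Vert\be_i\Vert^2,\qquad\Lambda=\sum_t1\{h_t=1\}B_t.
\end{align*}

\subsubsection{A General Regret Decomposition}

We first record the effect of the reweighting.

\begin{lemma}\label{Lm:Weights}
We have $\hz_i=\bz_i+\be_i-\bl_i$ and $\E W\le\E\sum_to_tB_t^2$. Moreover, there are predictable $C_t\in[0,\min\{\tau,T\}B_t]$ such that
\begin{align}
\sum_tB_t\le D+\sum_t\xi_tC_t.\label{Eq:Backlog}
\end{align}
In particular, $\E\sum_tB_t\le D$.
\end{lemma}
\textit{Proof:} Consider the weighted sum of the delivered and pending gradients of period $i$. In slot $t$, it gains $\tilde\nabla_t$, is unchanged by arrivals, and then gains $(\chi_t-1)\bb_t$. It starts at zero and ends at $\hz_i$, which proves the identity.

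In slot $t$, the squared norm of the partial sum $\be$ of $\be_i$ grows by $2\xi_t\ip{\be}{\bb_t}+\xi_t^2\Vert\bb_t\Vert^2$. This has conditional mean at most $G^2o_tB_t^2$, and these increments add up to $G^2W$.

Finally, let $C_t=\sum_{s\in\mathcal{B}}w_s(s+\tilde d_s-t-1)$, evaluated at line~6, and $C_0=0$. A pending slot satisfies $s\le t<s+\tilde d_s$, so $C_t$ lies in the stated range. Also,
\begin{align*}
B_t+C_t=\sum_{s\in\mathcal{B}}w_s(s+\tilde d_s-t)=\chi_{t-1}C_{t-1}+\tilde d_t,
\end{align*}
because the slots that leave $\mathcal{B}$ in lines 4--5 have $s+\tilde d_s-t=0$. Summing over $t$ and using $\chi_t\le1+\xi_t$ and $C_T=0$ gives (\ref{Eq:Backlog}).\done

The next lemma is the standard bound for adaptive gradient descent \cite{Zinkevich}, \cite{Orabona}.

\begin{lemma}\label{Lm:OGD}
Let $\bx_1\in\X$ and $\bx_{i+1}=\mathcal{P}_{\X}\{\bx_i-\eta_i\bp_i\}$ for arbitrary vectors $\bp_i$. Let $\eta_i$ be given by (\ref{Eq:Step}) with $\bp_j$ in place of $\hz_j$ and $\rho^2=R^2+2RP$. Then every sequence $\{\bu_i\}\subset\X$ of path length at most $P$ satisfies
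$\sum_i\ip{\bp_i}{\bx_i-\bu_i}\le\rho(2\sum_i\Vert\bp_i\Vert^2)^{1/2}$.
\end{lemma}
\textit{Proof:} We may discard initial zero vectors. Since the projection is nonexpansive,
\begin{align}
\ip{\bp_i}{\bx_i-\bu_i}\le\frac{\Vert\bx_i-\bu_i\Vert^2-\Vert\bx_{i+1}-\bu_i\Vert^2}{2\eta_i}+\frac{\eta_i}{2}\Vert\bp_i\Vert^2.\label{Eq:OneStep}
\end{align}
Replacing $\bu_i$ by $\bu_{i+1}$ changes $\Vert\bx_{i+1}-\bu_i\Vert^2$ by at most $2R\Vert\bu_{i+1}-\bu_i\Vert$. As $\eta_i$ is nonincreasing, the first terms sum to at most $\rho^2/(2\eta_I)=\rho\sqrt{S_I/2}$, where $S_i=\sum_{j\le i}\Vert\bp_j\Vert^2$. The second terms obey the same bound, since $\sum_i\Vert\bp_i\Vert^2/\sqrt{S_i}\le2\sqrt{S_I}$.\done

\begin{lemma}\label{Lm:Master}
There are predictable $\zeta_t$ with $|\zeta_t|\le B_t$ such that, in every run,
\begin{align}
\frac{\REs}{GR}\le\sqrt{2Q}+3\sqrt W+3\Lambda+\frac D\tau+\sum_t\xi_t\zeta_t.\label{Eq:Master}
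\end{align}
The last sum has mean zero.
\end{lemma}
\textit{Proof:} At most $D/\tau$ slots have $d_t>\tau$. By convexity,
\begin{align*}
\REs\le GRD/\tau+\max_{\bu\in\X}\sum_i\ip{\bz_i}{\bx_i-\bu}.
\end{align*}
Following a device of \cite{NJLS}, let $\bx_i'$ be the iterates of Lemma~\ref{Lm:OGD} for $\bp_i=-\be_i$ and $P=0$. By Lemma~\ref{Lm:Weights},
\begin{align*}
\ip{\bz_i}{\bx_i-\bu}=\ip{\hz_i}{\bx_i-\bu}+\ip{-\be_i}{\bx_i'-\bu}+\ip{\bl_i}{\bx_i-\bu}+\ip{\be_i}{\bx_i'-\bx_i}.
\end{align*}
The triangle inequality gives
\begin{align}
\Big(\sum_i\Vert\hz_i\Vert^2\Big)^{1/2}\le G(\sqrt Q+\sqrt W+\Lambda).\label{Eq:Norm}
\end{align}
By Lemma~\ref{Lm:OGD}, the first two terms therefore sum to at most $\sqrt2GR(\sqrt Q+2\sqrt W+\Lambda)$. The third sums to at most $GR\Lambda$. The fourth sums to $GR\sum_t\xi_t\zeta_t$, where $\zeta_t=\ip{\bb_t}{\bx'_{i(t)}-\bx_{i(t)}}/(GR)$ is predictable.\done

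Lastly, we bound the period lengths in terms of the update probabilities.

\begin{lemma}\label{Lm:Hardy}
If $h_t>0$ for all $t$, then for any constants $c_1\ge\dots\ge c_T\ge0$,
\begin{align*}
\E\sum_ic_{\bar t_i}T_i^2\le4\,\E\sum_t\frac{c_t}{h_t}.
\end{align*}
\end{lemma}
\textit{Proof:} Let $S=\sum_ic_{\bar t_i}T_i^2=\sum_tc_ta_tA_t^2$, so that $\E S=\E\sum_tc_th_tA_t^2$. Since $T_i^2\le\sum_{t\in\mathcal{T}_i}2A_t$ and $c_t$ is nonincreasing,
\begin{align*}
S\le\sum_t2c_tA_t\le\sum_tc_t\Big(\frac{h_tA_t^2}{2}+\frac{2}{h_t}\Big).
\end{align*}
Taking expectations and rearranging completes the proof.\done

\subsubsection{Bounding the Expected Regret}

We can now analyze the backlog rule.

\begin{theorem}\label{Thm:Main}
Under (\ref{Eq:Rule}), RPGR has $\E I\le1+T/\lambda$ and
\begin{align*}
\E\,\REs\le6GR\sqrt{\lambda T+D}.
\end{align*}
With $\rho^2=R^2+2RP$ in (\ref{Eq:Step}), it has $\E\,\REd\le6G\rho\sqrt{\lambda T+D}$ against every sequence of path length at most $P$.
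\end{theorem}
\textit{Proof:} The bound on $\E I$ follows from $h_t\le1/\lambda$ for $t<T$. We have $o_tB_t\le1$, and $h_t=1$ only if $B_t=0$. Lemmas~\ref{Lm:Weights} and~\ref{Lm:Hardy} then give
\begin{align*}
\Lambda=0,\qquad\E W\le D,\qquad\E Q\le4(\lambda T+D).
\end{align*}
The static bound follows from (\ref{Eq:Master}), Jensen's inequality, and $2\sqrt2+3\le6$.

For the dynamic bound, let $P_i$ be the path length within period $i$. For $t\in\mathcal{T}_i$, we have $\Vert\bu_t-\bu_{t_i}\Vert\le\min\{R,P_i\}\le\sqrt{RP_i}$. By convexity and the Cauchy--Schwarz inequality,
\begin{align*}
\REd\le\sum_i\ip{\hz_i}{\bx_i-\bu_{t_i}}-\sum_i\ip{\be_i}{\bx_i-\bu_{t_i}}+G\sqrt{RPQ}.
\end{align*}
By Lemma~\ref{Lm:OGD} and (\ref{Eq:Norm}), the first term has mean at most $3\sqrt2G\rho\sqrt{\lambda T+D}$. The second has mean zero. Since $RP\le\rho^2/2$, the third has mean at most $\sqrt2G\rho\sqrt{\lambda T+D}$.\done

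As in \cite{PQGA}, we call $f_t$ $2\varrho$-strongly convex if $f_t(\by)\ge f_t(\bx)+\ip{\nabla f_t(\bx)}{\by-\bx}+\varrho\Vert\by-\bx\Vert^2$ on $\X_0$. Let $\sigma_t=|\{s\le t:s+d_s>t\}|$ and $\sigma_{\max}=\max_t\sigma_t$.

\begin{theorem}\label{Thm:Strong}
Let the environment be oblivious, let the losses be $2\varrho$-strongly convex, and let $\eta_i=1/(\varrho\bar t_i)$.

(a) Under (\ref{Eq:Rule}) with $\lambda=1$,
\begin{align*}
\E\,\REs\le\frac{8G^2}{\varrho}\sum_{t=1}^T\frac{1+\sigma_t}{t}\le\frac{8G^2}{\varrho}\Big(\ln(eT)+\min\{\sigma_{\max}\ln(eT),2\sqrt D\}\Big).
\end{align*}

(b) If $d_t\le d$ for all $t$, the preset periods $T_i=\lceil d\sqrt i\rceil$, cut off at $T$, give $\REs\le14G^2d^{2/3}T^{1/3}/\varrho$.
\end{theorem}
\textit{Proof:} The best fixed decision $\bu$ is not random, and
\begin{align*}
\REs\le\sum_i\big[\ip{\hz_i-\be_i+\bl_i}{\bx_i-\bu}-\varrho T_i\Vert\bx_i-\bu\Vert^2\big].
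\end{align*}
The terms in $\be_i$ have total mean zero. Summing (\ref{Eq:OneStep}), and using Young's inequality, respectively give
\begin{align*}
\sum_i\ip{\hz_i}{\bx_i-\bu}&\le\sum_i\Big[\frac{\varrho T_i}{2}\Vert\bx_i-\bu\Vert^2+\frac{\Vert\hz_i\Vert^2}{2\varrho\bar t_i}\Big],\\
\ip{\bl_i}{\bx_i-\bu}&\le\frac{\varrho T_i}{2}\Vert\bx_i-\bu\Vert^2+\frac{\Vert\bl_i\Vert^2}{2\varrho T_i}.
\end{align*}
Hence
\begin{align}
\E\,\REs\le\frac{1}{2\varrho}\E\sum_i\Big(\frac{\Vert\hz_i\Vert^2}{\bar t_i}+\frac{\Vert\bl_i\Vert^2}{T_i}\Big).\label{Eq:Strong}
\end{align}

(a) Here $\bl_i=\mathbf{0}$. The total delivered and pending weight of a period grows by at most $1+o_tB_t\le2$ per slot, so $\Vert\hz_i\Vert\le2GT_i$. Each weight is a product of nonnegative factors $\chi_t$ with $\E_t\chi_t\le1$, so $\E B_t\le\sigma_t$. Lemma~\ref{Lm:Hardy} with $c_t=1/t$ gives the first inequality. For the second, use either $\sigma_t\le\sigma_{\max}$, or $\sigma_t\le t$ for $t\le\sqrt D$ together with $\sum_t\sigma_t\le D$.

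(b) All weights equal one, so $\Vert\hz_i\Vert\le GT_i$, $\Vert\bl_i\Vert\le Gd$, and $\bl_I=\mathbf{0}$. A complete period has $T_i\le2d\sqrt i$ and $\bar t_i\ge\frac23di^{3/2}$, and cutting it short only decreases $T_i^2/\bar t_i$. Thus the $i$-th summand in (\ref{Eq:Strong}) is at most $7G^2d/\sqrt i$. From $T\ge\frac23d(I-1)^{3/2}$ we get $I\le4(T/d)^{2/3}$. The claim follows from $\sum_{i\le I}i^{-1/2}\le2\sqrt I$.\done

\subsubsection{Bounding the Regret of Restricted Schedules}

Define $\Gamma_\theta=T(d/T)^\theta$, so that
\begin{align*}
\Gamma_{1/4}=T^{1/2}D^{1/4},\quad\Gamma_{1/3}=(TD)^{1/3},\quad\Gamma_{2/5}=(TD^2)^{1/5},\quad\Gamma_{1/2}=\sqrt D.
\end{align*}
Each of these values $\Gamma$ satisfies $\sqrt T\le\sqrt D\le\Gamma\le T$, and hence $1\le D/\Gamma\le\sqrt D\le T$.

\begin{theorem}\label{Thm:Restricted}
RPGR has the following guarantees.

(a) \textit{(Deterministic preset)} Periods of length $\lceil\sqrt D\rceil$ give $\REs\le7GR\,\Gamma_{1/4}$.

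(b) \textit{(Deterministic reactive)} The rule $h_t=1\{B_t\le A_t^2/\Gamma_{1/3}\}$ gives $\REs\le15GR\,\Gamma_{1/3}$.

(c) \textit{(Random preset)} Let $K=\Gamma_{2/5}^2/D$ and $\tau=\lceil D/\Gamma_{2/5}\rceil$. The rule
\begin{align*}
h_t=\frac{K}{(K+1)\min\{A_t,\tau\}}
\end{align*}
gives $\E\,\REs\le22GR\,\Gamma_{2/5}$.
\end{theorem}
\textit{Proof:} In each part, $\Gamma$ denotes the corresponding $\Gamma_\theta$. In (a) and (b), all weights equal one and $\xi_t=0$, so (\ref{Eq:Master}) reads $\REs\le GR(\sqrt{2Q}+3\Lambda)$.

(a) We have $Q\le\lceil\sqrt D\rceil T\le2\Gamma^2$. If $k_i$ feedbacks are dropped at the end of period $i<I$, their delays sum to at least $1+\dots+k_i\ge k_i^2/2$. There are at most $T/\sqrt D$ such periods, so $\Lambda=\sum_ik_i\le(2D\cdot T/\sqrt D)^{1/2}=\sqrt2\,\Gamma$.

(b) Every slot that does not end a period has $B_t>A_t^2/\Gamma$. By (\ref{Eq:Backlog}), $D\ge\sum_tB_t\ge\sum_i(T_i-1)^3/(3\Gamma)$. By the Cauchy--Schwarz inequality,
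\begin{align*}
Q\le2T+\sum_i(T_i-1)^2\le2T+\sqrt{T\cdot3\Gamma D}\le4\Gamma^2.
\end{align*}
The rule also ensures $\Lambda\le Q/\Gamma\le4\Gamma$.

(c) Here $\Lambda=0$, $K\ge1$, and $\tau\le\min\{T,2D/\Gamma\}$.

We first bound $\E W$. Let $\beta(a)=1+(K+1)(a-1)$, so that $o_t=K/\beta(\min\{A_t,\tau\})$ for $t<T$. Within a period, $B_{t+1}\le(1+o_t)B_t+1$. By induction, $B_t\le\beta(A_t)$ whenever $A_t\le\tau$.

Now let $A_t>\tau$, and let $r$ be the slot of age $\tau$ in the same period. Among the slots pending at $t$, those up to $r$ had total weight at most $\beta(\tau)$ at slot $r$. The later ones number at most $\tau\le\beta(\tau)$ and started with unit weight. Because of the timeout, each of these weights has since grown by a factor of at most $(1+K/\beta(\tau))^{\tau-1}\le e$. Thus $B_t\le2e\beta(\tau)$. In both cases $o_tB_t\le6K$, and Lemma~\ref{Lm:Weights} gives $\E W\le6KD=6\Gamma^2$.

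We next bound $\E Q$. If the last period is allowed to run past $T$, the period lengths are independent copies of a random variable $L$. Let $q(a)=\Pr\{L\ge a\}$, $\gamma=1/(K+1)$, and $p=(1-\gamma)/\tau\ge1/(2\tau)$. For $a\le\tau$, the rule gives $aq(a+1)-(a-1)q(a)=\gamma q(a)$. Summing yields $aq(a+1)\le\gamma\E L$ for $a\le\tau$. Also, $q(\tau+1+j)=q(\tau+1)(1-p)^j$. Therefore
\begin{align*}
\E L^2&=\E L+2\sum_{a\ge1}aq(a+1)\le\E L+2\gamma\E L\Big(\tau+\frac1\tau\sum_{j\ge1}(\tau+j)(1-p)^j\Big)\\
&\le(1+14\gamma\tau)\E L,
\end{align*}
where the last sum is at most $\tau/p+1/p^2\le6\tau^2$. Since $h_t\ge p$, the last period overruns $T$ by at most $1/p\le2T$ slots in expectation. Wald's identity gives $\E I\,\E L\le3T$ and
\begin{align*}
\E Q\le\E I\,\E L^2\le3T+42T\tau/K\le3T+84TD^2/\Gamma^3\le87\Gamma^2.
\end{align*}
Substituting into (\ref{Eq:Master}) and using $\sqrt{174}+3\sqrt6+1\le22$ completes the proof.\done

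\subsubsection{Bounding the Regret with High Probability}

The backlog rule may stake a large weight on one coin toss. To control the tail, we toss coins only when the stake is small, and otherwise act deterministically. We use the following form of Freedman's inequality \cite{Freedman}.

\begin{lemma}\label{Lm:Freedman}
Let $X_t$ be martingale differences with $X_t\le b$ for a constant $b>0$. With probability at least $1-e^{-\ell}$, we have $\sum_tX_t\le\frac1b\sum_t\E_tX_t^2+b\ell$.
\end{lemma}
\textit{Proof:} Since $e^x\le1+x+x^2$ for $x\le1$, the variable $\exp(\sum_tX_t/b-\sum_t\E_tX_t^2/b^2)$ has mean at most one. Apply Markov's inequality.\done

\begin{theorem}\label{Thm:Tail}
For $\delta\in(0,1)$, let $\ell=\ln(3/\delta)$, $\kappa=\sqrt\ell$, $\Gamma=\sqrt{\kappa D}$, and $\tau=D/\Gamma$. Suppose $\Gamma\le T$, since otherwise the bound below holds for every policy. Let
\begin{align}
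h_t=\begin{cases}0,&A_t\le\kappa B_t,\\1,&A_t>\max\{\kappa B_t,\tau\},\\1/(1+\kappa B_t),&\kappa B_t<A_t\le\tau.\end{cases}\label{Eq:TailRule}
\end{align}
Then $\REs\le260\,GR\sqrt D\,\ln^{1/4}(3/\delta)$ with probability at least $1-\delta$.
\end{theorem}
\textit{Proof:} We have $\kappa,\tau\ge1$, $\kappa\tau=\Gamma$, and $\tau^2\ell=\Gamma^2\ge T$. Let $\mathcal{R}$ be the set of slots $t<T$ in the third case of (\ref{Eq:TailRule}). Outside $\mathcal{R}$, we have $\xi_t=o_t=0$. In $\mathcal{R}$, we have $o_tB_t\le1/\kappa$ and $B_t\le A_t/\kappa\le\tau/\kappa$. We apply Lemma~\ref{Lm:Freedman} three times, and all three conclusions hold together with probability at least $1-\delta$.

First, take $X_t=\xi_tC_t$ and $b=2\tau^2/\kappa$. Then $X_t\le\tau/\kappa\le b$ and $\E_tX_t^2\le\tau^2B_t/\kappa$. Hence $\sum_t\xi_tC_t\le\frac12\sum_tB_t+2D$, and (\ref{Eq:Backlog}) yields
\begin{align}
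\sum_tB_t\le6D.\label{Eq:T1}
\end{align}

Second, take $X_t=\xi_t\zeta_t$ and $b=\tau/\kappa$. Then $|X_t|\le b$ and $\E_tX_t^2\le B_t/\kappa$, so
\begin{align}
\sum_t\xi_t\zeta_t\le6D/\tau+\kappa\tau=7\Gamma.\label{Eq:T2}
\end{align}

Third, take $X_t=1\{t\in\mathcal{R}\}(h_t-a_t)A_t^2$ and $b=2\tau^2$. Then $X_t\le\tau^2$, and $\E_tX_t^2\le\tau^2h_tA_t^2$ for $t\in\mathcal{R}$. Since $\sum_ta_tA_t^2=Q$, we obtain
\begin{align}
\sum_{t\in\mathcal{R}}h_tA_t^2\le2Q+4\Gamma^2.\label{Eq:T3}
\end{align}

We now split the bound $Q\le\sum_t2A_t$ according to (\ref{Eq:TailRule}). In the first case, $2A_t\le2\kappa B_t$. Slot $T$ and the slots in the second case end distinct periods, so together they contribute at most $2T$. In the third case, $2A_t\le h_tA_t^2/4+4/h_t=h_tA_t^2/4+4+4\kappa B_t$. By (\ref{Eq:T1}) and (\ref{Eq:T3}),
\begin{align*}
Q\le Q/2+\Gamma^2+6T+24\kappa D,\qquad\text{so}\qquad Q\le62\Gamma^2.
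\end{align*}

Only the second case contributes to $\Lambda$, and there $B_t\le A_t/\kappa\le A_t^2/\Gamma$. Hence $\Lambda\le Q/\Gamma\le62\Gamma$. Finally, $|\xi_t|B_t$ is at most $T_i$ in the last slot of period $i$ and at most one in its other slots. Thus $\Vert\be_i\Vert\le2GT_i$ and $W\le4Q$. Substituting these bounds and (\ref{Eq:T2}) into (\ref{Eq:Master}) gives $\REs\le(\sqrt{124}+6\sqrt{62}+186+1+7)GR\,\Gamma\le260GR\,\Gamma$.\done

\section{Lower Bounds and Minimax Rates}
\label{Sec:Lower}

In this section, $\X_0=\X$ is the ball of radius $r=R/2$ about the origin of $\mathbb{R}^3$, and $\mathbf{g}\equiv-1$. Let $\bn=(0,0,1)$. The bounds remain valid if a delivered feedback reveals the entire function $f_s$.

To penalize long periods, we use the orthogonal construction of \cite{ABRT}, \cite{Switch}. At the start of period $i$, the environment picks a unit vector $\bv_i\perp\bn$, which it then uses in $U_i\le T_i$ slots of that period. It takes $\bv_i$ orthogonal to $\sum_{j<i}U_j\bv_j$, with the sign for which $\ip{\bv_i}{\bx_i}\ge0$. Then
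\begin{align}
\sum_iU_i\ip{\bv_i}{\bx_i}\ge0,\qquad\Big\Vert\sum_iU_i\bv_i\Big\Vert^2=\sum_iU_i^2.\label{Eq:Orth}
\end{align}

\subsection{Restricted Schedules}

If the environment can foresee which feedbacks will be dropped, it can give them a common direction that the policy never sees.

\begin{lemma}\label{Lm:Hidden}
Let $\varepsilon$ be a uniform random sign. Suppose that, without consulting $\varepsilon$, the environment chooses each delay and marks each slot as hidden or visible when it is played, and that no hidden feedback is ever delivered. Let $M$ be the number of hidden slots, $U_i$ the number of visible slots in period $i$, and $Y=M^2+\sum_iU_i^2$. Then:
\begin{enumerate}
\item[(i)] there are linear losses for which $\E\,\REs\ge Gr\,\E\sqrt Y$;
\item[(ii)] if $G=2\varrho R$, there are quadratic losses with Hessian $2\varrho\mathbf{I}$ for which $\E\,\REs\ge G^2\E Y/(16\varrho T)$.
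\end{enumerate}
\end{lemma}
\textit{Proof:} Let $\by_t=\varepsilon\bn$ in hidden slots and $\by_t=\bv_{i(t)}$ in visible slots. The decisions and marks do not depend on $\varepsilon$. By (\ref{Eq:Orth}), $\E\sum_t\ip{\by_t}{\bx_{i(t)}}\ge0$ and $\Vert\sum_t\by_t\Vert^2=Y$.

For $f_t(\bx)=G\ip{\by_t}{\bx}$, the best fixed decision has total loss $-Gr\sqrt Y$, which gives (i). For $f_t(\bx)=\varrho\Vert\bx+r\by_t\Vert^2$, the gradients are bounded by $4\varrho r=G$, and the best fixed decision is $-\frac rT\sum_t\by_t\in\X$. The regret then equals $\varrho\sum_t(\Vert\bx_{i(t)}\Vert^2+2r\ip{\by_t}{\bx_{i(t)}})+\varrho r^2Y/T$, which gives (ii).\done

\begin{theorem}\label{Thm:LowRestricted}
For every policy of the stated class, some environment forces the following.

(a) \textit{(Deterministic preset)} $\E\,\REs\ge GR\,\Gamma_{1/4}/8$.

(b) \textit{(Deterministic reactive)} $\E\,\REs\ge GR\,\Gamma_{1/3}/4$, with $d_t=d$ for all $t$. If $G=2\varrho R$, the same delays and $2\varrho$-strongly convex quadratic losses force $\E\,\REs\ge G^2d^{2/3}T^{1/3}/(64\varrho)$.

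(c) \textit{(Random preset)} $\E\,\REs\ge GR\,\Gamma_{2/5}/16$.
\end{theorem}
\textit{Proof:} In each part, let $\Gamma$ be the corresponding $\Gamma_\theta$ and let $k=\lfloor D/\Gamma\rfloor$, so that $D/(2\Gamma)\le k\le\sqrt D$. Unspecified delays are zero.

(a) If $Q\ge\Gamma^2/2$, hide nothing, so that $Y=Q$. Otherwise, the periods longer than $\sqrt D$ contain at most $Q/\sqrt D<T/2$ slots. In each remaining period, the last $\min\{T_i,k\}\ge T_ik/\sqrt D$ slots are dropped if they are given delay $k$. There are at least $Tk/(2\sqrt D)\ge\Gamma/4$ such slots. Hide $\lceil\Gamma/4\rceil\le\Gamma$ of them, at a total delay of at most $D$. In both cases $Y\ge\Gamma^2/16$, and Lemma~\ref{Lm:Hidden} applies.

(b) Let $d_t=d$. Feedback $t$ is dropped exactly when a period ends in one of the slots $t,\dots,t+d-1$. Whether this happens depends only on delivered feedback sent before slot $t$, so the environment can determine it in slot $t$. Hide exactly the dropped slots.

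Period $i$ then has $\min\{T_i,d\}$ hidden slots, so at most $M/d$ periods contain a visible slot. If $M<\Gamma/2$, at least $T/2$ slots are visible, and
\begin{align*}
\sum_iU_i^2\ge\frac{(T/2)^2}{M/d}\ge\frac{dT^2}{2\Gamma}=\frac{\Gamma^2}{2}.
\end{align*}
Hence $Y\ge\Gamma^2/4$ in every run, and Lemma~\ref{Lm:Hidden} gives both claims.

(c) The law of $Q$ does not depend on the environment. If $\Pr\{Q>\Gamma^2/8\}\ge1/2$, hide nothing and apply Lemma~\ref{Lm:Hidden}(i).

Otherwise, let $M=\lfloor\Gamma\rfloor$ and form $\lfloor T/M\rfloor\ge T/(2\Gamma)$ disjoint windows of $M$ consecutive slots. Pick a window and a sign $\varepsilon$ uniformly and independently. Use the loss $\varepsilon G\ip{\bn}{\bx}$ with delay $k$ inside the window, and the zero loss outside it. The total delay is at most $D$, and the regret is never negative.

Feedback from the window can be delivered only in a period of length at least $k+1>D/\Gamma$. When $Q\le\Gamma^2/8$, there are at most $\Gamma^4/(8D^2)=T/(8\Gamma)$ such periods. Each has length at most $M$ and so meets at most two windows. Together they meet at most half of the windows. Thus, with probability at least $1/4$, the chosen window meets none of them. This event is independent of $\varepsilon$, and on it the decisions do not depend on $\varepsilon$. The conditional expected regret is then $GrM\ge GR\,\Gamma/4$.\done

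\subsection{Unrestricted Schedules}

Against a random reactive schedule, the environment cannot foresee the drops. However, a policy that updates often leaves many losses unseen, and with a small probability these losses line up against it. Part (a) below combines the classical arguments of \cite{WO} and \cite{Switch}. Part (b) is specific to dropping.

\begin{theorem}\label{Thm:LowTail}
There are an absolute constant $c>0$ and an environment with linear losses and $d_t=d$ in which every policy satisfies the following.

(a) If $1\le\lambda\le T$ and $\E I\le1+T/\lambda$, then $\E\,\REs\ge GR\sqrt{\lambda T+D}/24$.

(b) For every $0<\delta\le10^{-3}$,
\begin{align*}
\Pr\Big\{\REs\ge c\,GR\min\{\sqrt D\ln^{1/4}(1/\delta),\Gamma_{1/3}\}\Big\}>\delta.
\end{align*}
\end{theorem}
\textit{Proof:} By scaling, assume $G=R=2$. Let $k=\lceil d/2\rceil$ and $J=\lfloor T/k\rfloor$, so that $D/4\le k^2J\le D$. Block $j\in\{1,\dots,J\}$ consists of the slots $(j-1)k+1,\dots,jk$ and has an independent uniform sign $\varepsilon_j$. In block $j$, let $f_t(\bx)=\ip{\bv_{i(t)}+\varepsilon_j\bn}{\bx}$. After the last block, omit the term in $\bn$. Define
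\begin{align*}
c_j^\pm=\sum_{t\in\text{block }j}\Big(\ip{\bn}{\bx_{i(t)}}\mp\frac12\Big),\qquad Z_\pm=\sum_j\varepsilon_jc_j^\pm,\qquad Z=\max\{Z_+,Z_-\}.
\end{align*}
Using (\ref{Eq:Orth}) with $U_i=T_i$ and the two comparators $-\frac{1}{2\sqrt Q}\sum_iT_i\bv_i\pm\frac12\bn$, we get
\begin{align}
\REs\ge\tfrac12\sqrt Q+Z.\label{Eq:L1}
\end{align}
We have $|c_j^\pm|\le3k/2$ and $c_j^--c_j^+=k$. Since $k\le d$, the coefficients $c_j^\pm$ depend only on the policy's randomness and the signs of earlier blocks. Hence $\E Z_\pm=0$ and $\E Z_\pm^2\le9D/4$. Khintchine's inequality $\E|\sum_{j\le J}\varepsilon_j|\ge\sqrt{J/2}$ \cite{Szarek} gives
\begin{align}
\E Z=\frac k2\,\E\Big|\sum_j\varepsilon_j\Big|\ge\frac{\sqrt D}{6}.\label{Eq:L2}
\end{align}

(a) From $Q\ge T^2/I$ and Jensen's inequality, $\E\sqrt Q\ge T/\sqrt{\E I}\ge\sqrt{\lambda T/2}$. Combining this with (\ref{Eq:L1}) and (\ref{Eq:L2}) gives $\E\,\REs\ge\sqrt{\lambda T+D}/6$, which is the claim for $GR=4$.

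(b) Let $\nu=\min\{\frac14\ln(1/\delta),(T/(2d))^{2/3}\}$ and $q=\lfloor\nu\rfloor$. Since $\sqrt D(T/d)^{1/6}=\Gamma_{1/3}$, it suffices to obtain regret of order $\sqrt D\nu^{1/4}$ with probability greater than $\delta$.

We have $\E Z^2\le9D/2$ and $\E Z\le\sqrt D/12+(\E Z^2\Pr\{Z>\sqrt D/12\})^{1/2}$. By (\ref{Eq:L2}), $\Pr\{Z>\sqrt D/12\}\ge1/648>\delta$. This settles the case $q<72^4$.

Now assume $q\ge72^4$. Let $p=\lfloor T/(2kq^{3/2})\rfloor\ge1$ and $m=pq$, so that
\begin{align}
\frac{T}{4k\sqrt q}\le m\le\frac{T}{2k\sqrt q}.\label{Eq:L3}
\end{align}
Let $\mathcal{G}$ be the $\sigma$-field generated by the policy's randomness and all delivered feedback. It determines the schedule and every $c_j^\pm$. Call a block \textit{unseen} if none of its feedback is delivered. Changing the signs of unseen blocks does not change the policy's run, so given $\mathcal{G}$ these signs are independent and uniform. Thus
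\begin{align*}
Z_\pm=\bar Z_\pm+\sum_{j\text{ unseen}}\varepsilon_jc_j^\pm,\qquad\text{where }\bar Z_\pm=\E\{Z_\pm\mid\mathcal{G}\}.
\end{align*}
As $\E\bar Z_\pm^2\le9D/4$, Chebyshev's inequality shows that the event $\{\min\{\bar Z_+,\bar Z_-\}\ge-3\sqrt D\}\in\mathcal{G}$ has probability at least $1/2$. We condition on $\mathcal{G}$ within this event.

Let $\mathcal{H}$ be the set of $j\in\{1,\dots,J\}$ such that a period ends in the interval $\mathcal{W}_j=[jk,(j+1)k-1]$. Since $d\ge2k-1$, no feedback of block $j$ is due before slot $(j+1)k$. Every block in $\mathcal{H}$ is therefore unseen. We consider two cases.

\textit{1) $|\mathcal{H}|<m$:} The intervals $\mathcal{W}_0,\dots,\mathcal{W}_J$ cover the horizon. Remove $\mathcal{W}_0$ and all $\mathcal{W}_j$ with $j\in\mathcal{H}$. At least $T-mk\ge T/2$ slots remain. They form at most $m$ runs, each within a single period. Hence $Q\ge T^2/(4m)$, and (\ref{Eq:L3}) gives $\frac12\sqrt Q\ge\frac14\sqrt Dq^{1/4}$. By symmetry, $Z_+\ge\bar Z_+$ with conditional probability at least $1/2$.

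\textit{2) $|\mathcal{H}|\ge m$:} Take the first $m$ blocks in $\mathcal{H}$. Since $c_j^--c_j^+=k$, for one choice of the sign $\pm$ the values $|c_j^\pm|$ on these blocks sum to at least $mk/2$. Fix that choice and split the blocks into $q$ groups of size $p$.

For one group, the sum $S=\sum_j\varepsilon_jc_j^\pm$ is conditionally symmetric, with standard deviation $s\ge\sum_j|c_j^\pm|/\sqrt p$ and fourth moment at most $3s^4$. By the Paley--Zygmund inequality, $S\ge s/2$ with conditional probability at least $3/32$. The groups are conditionally independent. Independently of them, the other unseen blocks contribute a nonnegative amount with probability at least $1/2$. So, with conditional probability at least $\frac12(3/32)^q$,
\begin{align*}
Z_\pm-\bar Z_\pm\ge\frac{mk}{4\sqrt p}=\frac k4\sqrt{mq}\ge\frac18\sqrt{kT}\,q^{1/4}\ge\frac{\sqrt D\,q^{1/4}}{12}.
\end{align*}

In either case, (\ref{Eq:L1}) gives $\REs\ge\sqrt D(q^{1/4}/12-3)\ge\sqrt Dq^{1/4}/24$. The overall probability is at least $\frac14(3/32)^q>e^{-4q}\ge\delta$. Since $q\ge\nu/2$, the proof is complete.\done

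\subsection{Discussion of the Bounds}

Theorems~\ref{Thm:Main}--\ref{Thm:LowTail} give the following rates. The upper bounds hold on every domain, and the lower bounds hold already on a three-dimensional ball. All hidden constants are absolute.

\begin{table}[t]
\renewcommand{\arraystretch}{1.3}
\caption{Minimax Expected Static Regret, in Units of $GR$, for Average Delay $d$}
\label{Tab:Rates}
\centering\small
\begin{tabular}{|c|c|c|}\hline
Schedule&Preset&Reactive\\\hline\hline
Deterministic&$\Theta(d^{1/4}T^{3/4})$&$\Theta(d^{1/3}T^{2/3})$\\\hline
Random&$\Theta(d^{2/5}T^{3/5})$&$\Theta(d^{1/2}T^{1/2})$\\\hline
\end{tabular}
\end{table}

\begin{corollary}
For all $1\le d\le T$, the minimax expected static regret of the four classes is as in Table~\ref{Tab:Rates}. Under the budget $\E I\le1+T/\lambda$ with $1\le\lambda\le T$, the random reactive rate is $\Theta(GR\sqrt{(\lambda+d)T})$.
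\end{corollary}

\begin{corollary}
For all $1\le d\le T$ and $0<\delta\le10^{-3}$, the minimax regret at confidence $1-\delta$ is
\begin{align*}
\Theta\Big(GR\min\big\{\sqrt{dT}\,\ln^{1/4}(1/\delta),\ d^{1/3}T^{2/3}\big\}\Big).
\end{align*}
It is attained by the better of the rules in Theorems~\ref{Thm:Restricted}(b) and~\ref{Thm:Tail}.
\end{corollary}

\begin{remark}
Against a fully deterministic policy, the environment of Lemma~\ref{Lm:Hidden} can be simulated in advance for the worse sign, and so made oblivious. Hence, for strongly convex losses, delays at most $d$, and an oblivious environment, the best deterministic policy has regret $\Theta(d^{2/3}T^{1/3})$, while the backlog rule has expected regret $\mathcal{O}(d\ln T)$.
\end{remark}

\begin{remark}
The quadratic instances of Theorem~\ref{Thm:LowRestricted}(b) satisfy Assumptions 1--4 of \cite{PQGA}. Thus, even for unit delays, no period lengths fixed in advance give PQGA $o(T^{1/3})$ regret over all slots. This is consistent with the guarantees in \cite{PQGA}, which concern the delivered slots only. Those guarantees worsen with the variation of the period lengths, whereas for the full regret, unpredictable period lengths are necessary for the optimal rate. Note that RPGR projects onto $\X$, while PQGA solves a penalized problem over $\X_0$, which can be cheaper.
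\end{remark}

\begin{remark}
The rules in Theorems~\ref{Thm:Restricted} and~\ref{Thm:Tail} use $T$ and $D$, and the dynamic bound uses $P$. The lower bounds in Theorems~\ref{Thm:LowRestricted}(c) and~\ref{Thm:LowTail} use an adaptive environment. We do not determine whether the exponent $\frac25$ or the fourth-root law persists against an oblivious one.
\end{remark}

\section{Application to Multi-Antenna Precoding}
\label{Sec:App}

In the precoding problem of \cite{PQGA}, the loss is $f_t(\mathbf{V})=\Vert\mathbf{H}_t\mathbf{V}-\mathbf{D}_t\Vert_F^2$. The channel $\mathbf{H}_t$ and the demand $\mathbf{D}_t$ satisfy $\Vert\mathbf{H}_t\Vert_F\le b$ and $\Vert\mathbf{D}_t\Vert_F\le b\sqrt{P_{\max}}$. The power $\Vert\mathbf{V}\Vert_F^2$ is limited to $P_{\max}$ in each slot and to $\bar P\le P_{\max}$ on average.

Viewing $\mathbf{V}$ as a real vector, we have $\nabla f_t(\mathbf{V})=2\mathbf{H}_t^H(\mathbf{H}_t\mathbf{V}-\mathbf{D}_t)$, $G=4b^2\sqrt{P_{\max}}$, and $R=2\sqrt{P_{\max}}$. The projection in RPGR scales $\mathbf{V}$ by $\min\{1,\sqrt{\bar P}/\Vert\mathbf{V}\Vert_F\}$. By Theorem~\ref{Thm:Main}, the backlog rule meets both power limits and achieves
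\begin{align*}
\E\,\REs\le48\,b^2P_{\max}\sqrt{\lambda T+D}.
\end{align*}
This holds even if reports of poor channels are systematically late. It also needs no strong convexity, which fails when there are more antennas than users.

\section{Conclusions}
\label{Sec:Con}

We have determined the cost of dropping all pending feedback at each update in OCO. In expectation it is only a constant factor, provided that the update times are randomized according to the weighted backlog. Giving up randomness, reactivity, or both changes the exponent of $d/T$ in the average regret from $\frac12$ to $\frac13$, $\frac25$, or $\frac14$, respectively. At confidence $1-\delta$, dropping costs a factor $\ln^{1/4}(1/\delta)$ until the deterministic rate is reached. The rates for random preset schedules and for high confidence against an oblivious environment remain open.

\begin{thebibliography}{99}

\bibitem{Zinkevich}
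M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.

\bibitem{WO}
M.~J. Weinberger and E.~Ordentlich, ``On delayed prediction of individual sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.

\bibitem{QK}
K.~Quanrud and D.~Khashabi, ``Online learning with adversarial delays,'' in \emph{Proc. NIPS}, 2015.

\bibitem{Backup}
J.~Chen, X.~Pan, R.~Monga, S.~Bengio, and R.~Jozefowicz, ``Revisiting distributed synchronous SGD,'' arXiv:1604.00981, 2016.

\bibitem{PQGA}
J.~Wang, M.~Dong, B.~Liang, and G.~Boudreau, ``Periodic updates for constrained OCO with application to large-scale multi-antenna systems,'' arXiv:2103.02124, 2021.

\bibitem{Joulani}
P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari, ``Delay-tolerant online convex optimization: Unified analysis and adaptive-gradient algorithms,'' in \emph{Proc. AAAI}, 2016.

\bibitem{Qiu}
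H.~Qiu, E.~Esposito, and M.~Zhang, ``Exploiting curvature in online convex optimization with delayed feedback,'' arXiv:2506.07595, 2025.

\bibitem{Reduction}
A.~Ryabchenko, I.~Attias, and D.~M. Roy, ``A reduction from delayed to immediate feedback for online convex optimization with improved guarantees,'' arXiv:2602.02634, 2026.

\bibitem{Cap25}
A.~Ryabchenko, I.~Attias, and D.~M. Roy, ``Capacity-constrained online learning with delays: Scheduling frameworks and regret trade-offs,'' in \emph{Proc. COLT}, 2025.

\bibitem{Cap26}
A.~Ryabchenko, I.~Attias, and D.~M. Roy, ``Capacity-constrained online convex optimization with delayed feedback,'' arXiv:2606.11711, 2026.

\bibitem{Switch}
L.~Chen, Q.~Yu, H.~Lawrence, and A.~Karbasi, ``Minimax regret of switching-constrained online convex optimization: No phase transition,'' in \emph{Proc. NeurIPS}, 2020.

\bibitem{Lazy}
U.~Sherman and T.~Koren, ``Lazy OCO: Online convex optimization on a switching budget,'' in \emph{Proc. COLT}, 2021.

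\bibitem{Blind}
O.~Dekel, E.~Hazan, and T.~Koren, ``The blinded bandit: Learning with adaptive feedback,'' in \emph{Proc. NIPS}, 2014.

\bibitem{Rennala}
A.~Tyurin and P.~Richt\'arik, ``Optimal time complexities of parallel stochastic optimization methods under a fixed computation model,'' in \emph{Proc. NeurIPS}, 2023.

\bibitem{ARTBP}
C.~Tallec and Y.~Ollivier, ``Unbiasing truncated backpropagation through time,'' arXiv:1705.08209, 2017.

\bibitem{Thune}
T.~S. Thune, N.~Cesa-Bianchi, and Y.~Seldin, ``Nonstochastic multiarmed bandits with unrestricted delays,'' in \emph{Proc. NeurIPS}, 2019.

\bibitem{Orabona}
F.~Orabona, ``A modern introduction to online learning,'' arXiv:1912.13213, 2019.

\bibitem{NJLS}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro, ``Robust stochastic approximation approach to stochastic programming,'' \emph{SIAM J. Optim.}, vol.~19, 2009.

\bibitem{Freedman}
D.~A. Freedman, ``On tail probabilities for martingales,'' \emph{Ann. Probab.}, vol.~3, 1975.

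\bibitem{ABRT}
J.~Abernethy, P.~L. Bartlett, A.~Rakhlin, and A.~Tewari, ``Optimal strategies and minimax lower bounds for online convex games,'' in \emph{Proc. COLT}, 2008.

\bibitem{Szarek}
S.~J. Szarek, ``On the best constants in the Khinchin inequality,'' \emph{Studia Math.}, vol.~58, 1976.

\end{thebibliography}

\end{document}
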